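# Convex vector quasi-equilibrium problems without regularity: Existence and nonexistence of multiplier rules and gap functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the solutions of a convex vector quasi-equilibrium problem with continuous data can be characterized by multipliers if no regularity is assumed. For a polyhedral ordering cone, we determine the constraint cones for which every problem affine in the second variable has a closed optimality condition with finitely many multipliers. These include all semialgebraic cones, but not all three-dimensional cones, nor all nice cones. For such cones, a single nonlinear separation function with one multiplier gives an exact saddle point condition for all convex problems on $\mathbb R^n$ with analytic data. With $C^\infty$ data, no closed condition with finitely many multipliers need exist. Finally, all convex problems on a Banach space have a Borel gap function iff the space is reflexive.

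**Keywords:** Vector quasi-equilibrium problems, image space, nonlinear separation, exact duality, gap function.

## 1 Introduction

Vector quasi-equilibrium problems include vector optimization problems and vector quasi-variational inequalities. Their optimality conditions and gap functions are usually derived from a separation theorem and a regularity assumption. This paper studies how much of that theory survives without regularity.

Let $X$ be a real Banach space, $C\ne\{0\}$ a closed pointed convex cone in $\mathbb R^p$, and $D$ a closed convex cone in $\mathbb R^m$. Let $f:X\times X\to\mathbb R^p$ and $g:X\times X\to\mathbb R^m$ be continuous, with $f(x,x)=0$, and put $K(x):=\{y\in X: g(x,y)\in D\}$. The problem $VQEP$ is to find $x\in K(x)$ such that
$$-f(x,y)\notin C\setminus\{0\},\qquad\forall y\in K(x).$$

Mastroeni, Panicucci, Passacantando and Yao [16] characterize the solutions of a convex $VQEP$ by saddle points and by a gap function. For $C=\mathbb R^p_+$, they assume that any $p-1$ criteria can be strictly improved together at a strictly feasible point. When $p\ge2$, this fails at every solution of the scalar problem defined by a single criterion. Irregular points are therefore a normal feature of vector problems.

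Three ways of avoiding regularity have been developed.

- Nonlinear separation in the image space was introduced by Giannessi [7] and is still being extended [26]. For analytic data, Hölder penalties are exact [25].
- Facial reduction [3] works for every cone, but its multipliers range over a set that need not be closed [13]. For the semidefinite cone, Ramana [19] obtained an exact dual over a closed cone. Extensions to homogeneous and to nice cones are discussed in [4, 17].
- In reflexive spaces, multipliers can be replaced by sequences of multipliers [23].

We know of no earlier result that decides when such constructions are possible, or that excludes all of them at once. To pose this question, we call a *finite rule* any necessary and sufficient condition on the point and finitely many multipliers that defines a closed set, or a countable union of closed sets. Our results are the following.

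1. A convex $VQEP$ on $\mathbb R^n$ that has a finite rule has one given by nonlinear separation with a single multiplier (Theorem 2.1).
2. Let $C$ be polyhedral or, more generally, *moderate* in the sense of Definition 3.1. All problems affine in $y$ have finite rules iff $D$ is moderate. In that case they share an exact linear condition of Ramana's type. Moreover, one separation function then serves all convex problems analytic in $y$, in every finite dimension (Theorem 3.1).
3. The moderate cones in $\mathbb R^3$ have a simple geometric description (Theorem 4.1). The cone over the reachable set of a planar linear system can fail to be moderate, and so can a nice cone in $\mathbb R^4$.
4. Finite rules can fail for convex $C^\infty$ data on $\mathbb R^n$, and for convex quadratic data on any infinite-dimensional space (Theorem 5.1).
5. Borel gap functions, or Borel conditions with sequences of multipliers, exist for all convex problems on $X$ iff $X$ is reflexive (Theorem 6.1).

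These five statements are treated in Sections 2–6, in this order.

We close with the notation. Put $k:=p+m$, $Q:=C\times D$, $h:=(-f,g)$ and $K^0:=\{x:x\in K(x)\}$. The solution set is denoted by $S$, the positive polar of $Q$ by $Q^*$, and the closed unit ball centred at $x$ by $B(x)$. The space $\mathbb R^n$ has the Euclidean norm. The problem is *convex* if
$$h(x,sy+(1-s)y')-sh(x,y)-(1-s)h(x,y')\in Q,\qquad\forall x,y,y'\in X,\ \forall s\in[0,1],$$
and *affine* if every $h(x,\cdot)$ is affine. A *Suslin set* is a continuous image of $\mathcal N:=\mathbb N^{\mathbb N}$, or the empty set. We use the standard facts on such sets from [9].

## 2 A separation approach to multiplier rules

Fix $e\in \operatorname{int}C^*\times\{0\}\subset\mathbb R^k$, and consider the sets
$$\mathcal H:=(C\setminus\{0\})\times D=\{z\in Q:\langle e,z\rangle>0\},\qquad \mathcal E(x):=h(x,X)-Q.$$
A point $x\in K^0$ is a solution iff $h(x,X)\cap\mathcal H=\emptyset$.

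For a convex problem, $\mathcal E(x)$ is convex. Moreover, if $x\in K^0$ and $h(x,y)\in\mathcal H$, then $h(x,x+s(y-x))\in\mathcal H$ for $0<s\le1$. Hence
$$x\in S\iff x\in K^0\ \text{ and }\ h(x,B(x))\cap\mathcal H=\emptyset.\tag{1}$$

**Definition 2.1.** *A multiplier rule for $VQEP$ is a set $R\subseteq X\times\Omega$ such that*
$$x\in S\iff \exists\,\omega\in\Omega:\ (x,\omega)\in R.$$
*It is a finite rule if $\Omega=\mathbb R^N$ and $R$ is an $F_\sigma$ set. It is a Borel rule if $\Omega$ is a complete separable metric space and $R$ is a Borel set.*

**Remark 2.1.** The definition is wide on purpose, and $R$ may be designed for the given problem. Finite rules cover exact Kuhn–Tucker systems with continuous coefficients. They also cover every exact condition of the form
$$x\in K^0,\qquad w(h(x,y);\omega)\le0,\quad\forall y\in X,$$
where $w$ is jointly lower semicontinuous and $\omega$ ranges over an open, closed or semialgebraic subset of $\mathbb R^N$. They do not automatically cover lexicographic conditions. Borel rules also allow sequences of multipliers and passages to the limit.

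**Proposition 2.1.** *A finite rule exists iff $S$ is an $F_\sigma$ set. If a Borel rule exists, then the preimage of $S$ under any continuous curve $[0,1]\to X$ is a Suslin set.*

**Proof.** The space $\mathbb R^N$ is $\sigma$-compact, and a projection along a compact factor preserves closed sets. Conversely, if $S$ is $F_\sigma$, take $R=S\times\{0\}$. In the last statement, the preimage is the projection of a Borel subset of $[0,1]\times\Omega$. □

A *modulus* is a continuous concave nondecreasing function $\rho:\mathbb R_+\to[0,1]$ that vanishes exactly at $0$. Compositions of moduli are moduli. We shall often use two consequences of concavity: $\rho(\kappa s)\le\kappa\rho(s)$ for $\kappa\ge1$, and $s/\rho(s)$ is bounded on bounded intervals.

**Lemma 2.1.** *Let $\eta_j:\mathbb R_+\to\mathbb R_+$, $j\ge1$, be bounded and continuous at $0$, with $\eta_j(0)=0$. Then there are a modulus $\rho$ and constants $\kappa_j$ such that $\eta_j\le\kappa_j\rho$ for all $j$.*

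**Proof.** Let $\hat\eta_j$ be the infimum of the nondecreasing affine majorants of $\eta_j$. It is concave, nondecreasing and bounded by $\sup\eta_j$. It tends to $0$ at $0$, since for every $\varepsilon>0$ some function $\varepsilon+Ms$ is a majorant. Take
$$\rho(s):=\tfrac12\min\{s,1\}+\sum_{j\ge1}2^{-j-1}\frac{\hat\eta_j(s)}{1+\sup\eta_j}.\qquad\square$$

A modulus defines the separation functions $z\mapsto\langle e,z\rangle-t\rho(\operatorname{dist}(z,Q))$, $t\ge0$, which are positive on $\mathcal H$. The corresponding Lagrangian is
$$L_\rho(x;t,y):=-\langle e,h(x,y)\rangle+t\rho\big(\operatorname{dist}(h(x,y),Q)\big).$$
The pair $(t,x)$ is a saddle point on $\mathbb R_+\times B(x)$ if
$$L_\rho(x;s,x)\le L_\rho(x;t,x)\le L_\rho(x;t,y),\qquad\forall s\ge0,\ \forall y\in B(x).$$
The first inequality says that $x\in K^0$. The saddle point condition is therefore equivalent to
$$x\in K^0,\qquad\langle e,h(x,y)\rangle\le t\rho\big(\operatorname{dist}(h(x,y),Q)\big),\quad\forall y\in B(x).\tag{2}$$
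This condition is closed in $(x,t)$. For a convex problem it implies $x\in S$, by (1). We call $\rho$ *exact* for the problem if every $x\in S$ satisfies (2) for some $t\ge0$.

**Theorem 2.1.** *A convex $VQEP$ on $\mathbb R^n$ has a finite rule iff it has an exact modulus.*

**Proof.** If $\rho$ is exact, then (2) is a finite rule. Conversely, write $S$ as a countable union of nonempty compact sets $S_j$, and put
$$\eta_j(s):=\max\{\langle e,h(x,y)\rangle:\ x\in S_j,\ y\in B(x),\ \operatorname{dist}(h(x,y),Q)\le s\}.$$
This function is bounded and nonnegative, and $\eta_j(0)=0$. By compactness it is continuous at $0$. Lemma 2.1 gives an exact modulus. □

## 3 Saddle point conditions without regularity

Write $z\ge_{\rm lex}0$ if $z=0$ or the first nonzero coordinate of $z$ is positive. These vectors form a convex $F_\sigma$ cone. For any closed convex cone $Q\subseteq\mathbb R^k$, let
$$Q^{[r]}:=\{U\in\mathbb R^{r\times k}:\ Uz\ge_{\rm lex}0,\ \forall z\in Q\}.$$
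We denote the rows of $U$ by $u_i$, and put $N_0:=\mathbb R^k$ and $N_i:=\{u_1,\dots,u_i\}^\perp$. Then $U\in Q^{[r]}$ iff $u_i$ is nonnegative on $Q\cap N_{i-1}$ for every $i$. Thus $Q^{[1]}=Q^*$, and $Q^{[r]}$ is the facial reduction cone of [13].

**Definition 3.1.** *A closed convex cone $Q$ is moderate if $Q^{[r]}$ is $\sigma$-compact for every $r$.*

**Proposition 3.1.** *Products of moderate cones are moderate. Every closed convex cone that is semialgebraic, or definable in an o-minimal expansion of the real field, is moderate.*

**Proof.** A block matrix $(U',U'')$ belongs to $(C\times D)^{[r]}$ iff $U'\in C^{[r]}$ and $U''\in D^{[r]}$. If $Q$ is definable, so is $Q^{[r]}$. It is then a finite union of cells, and cells are locally closed [5]. □

The next result turns this topological property into an inequality and into a closed convex cone. Inequality (3) is related to the facial residual functions of [14, 12]. The link between $F_\sigma$ sets and projections of closed convex sets goes back to Klee [10].

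**Proposition 3.2.** *For a closed convex cone $Q\subseteq\mathbb R^k$, the following are equivalent.*

*i) $Q$ is moderate.*

*ii) There is a modulus $\rho_0$ such that, for every $r$ and every $U\in Q^{[r]}$, some $\kappa$ satisfies*
$$-\langle u_i,z\rangle\le\kappa\rho_0\Big(\sum_{l<i}|\langle u_l,z\rangle|\Big),\qquad\forall z\in Q\cap B(0),\quad i=1,\dots,r.\tag{3}$$

*iii) For every $r$, the set $Q^{[r]}$ is the projection of a closed convex cone $\Lambda_r\subseteq\mathbb R^{r\times k}\times\mathbb R$.*

**Proof.** *i) ⇒ ii).* For a nonempty compact set $P\subseteq Q^{[r]}$, let $\eta_P(s)$ be the maximum of $-\langle u_i,z\rangle$ over $U\in P$, $i\le r$ and $z\in Q\cap B(0)$ with $\sum_{l<i}|\langle u_l,z\rangle|\le s$. This function is bounded and nonnegative, vanishes at $0$, and is continuous there by compactness. Countably many sets $P$ cover all the $Q^{[r]}$, so Lemma 2.1 applies.

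*ii) ⇒ iii).* Put $\gamma(t,s):=t\sqrt{\rho_0(s/t)}$ for $t>0$, and $\gamma(0,s):=0$. On $\mathbb R^2_+$, this function is continuous, concave, positively homogeneous and nondecreasing in $s$.

Let $\Lambda_r$ be the set of pairs $(U,t)$, $t\ge0$, for which the recursion
$$\sigma_0:=0,\qquad\sigma_i:=\langle u_i,z\rangle+\gamma(t,\sigma_{i-1}),\quad i=1,\dots,r,$$
stays nonnegative for every $z\in Q\cap B(0)$. Fix $z$. By induction, the inequalities $t,\sigma_1,\dots,\sigma_{i-1}\ge0$ define a closed convex cone on which $\sigma_i$ is continuous, concave and positively homogeneous. Hence $\Lambda_r$ is a closed convex cone.

Let $(U,t)\in\Lambda_r$ and $z\in Q\cap N_{i-1}\cap B(0)$. Then $\sigma_{i-1}=0$, so $\langle u_i,z\rangle=\sigma_i\ge0$. Thus $U\in Q^{[r]}$.

Conversely, let $U\in Q^{[r]}$, and put $s_i:=\sum_{l\le i}|\langle u_l,z\rangle|$ for $z\in Q\cap B(0)$. Choose $M\ge1$ such that $s_i\le M\rho_0(s_i)$ for all $i$ and $z$, and take $t:=(M+2\kappa)^2$. Since $t\ge1$, we have $\gamma(t,s)\ge\sqrt t\,\rho_0(s)$. If $\sigma_{i-1}\ge s_{i-1}$, then (3) gives
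$$\sigma_i\ge\langle u_i,z\rangle+2\kappa\rho_0(s_{i-1})+s_{i-1}\ge s_i.$$
By induction, $(U,t)\in\Lambda_r$.

*iii) ⇒ i).* Closed subsets of a Euclidean space and their projections are $\sigma$-compact. □

The following lemma is facial reduction [3] carried out in the image space.

**Lemma 3.1.** *Let $x$ solve a convex $VQEP$. Then there is $U\in Q^{[k]}$ such that*
$$u_i\le0\ \text{ on }\mathcal E(x)\cap N_{i-1}\quad(i<k),\qquad u_k+e\le0\ \text{ on }\mathcal E(x)\cap N_{k-1}.\tag{4}$$
*Moreover, $h(x,x)\in N_{k-1}$.*

**Proof.** The set $T:=\mathbb R_+\mathcal E(x)$ is a convex cone. If $h(x,y)-q\in Q$ with $q\in Q$, then $h(x,y)\in Q$, and so $\langle e,h(x,y)-q\rangle\le0$. Hence $-e\in(T\cap Q)^*$.

Suppose that $u_1,\dots,u_i$ have been chosen, with $i<k-1$, and that $T\cap N_i$ and $Q\cap N_i$ have disjoint relative interiors. Choose a nonzero $u_{i+1}\in N_i$ that is nonpositive on the first cone and nonnegative on the second.

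The process stops at some $r\le k-1$. At that point, either the relative interiors meet, or $N_r$ is a line and both cones are polyhedral. In either case [20],
$$(T\cap Q\cap N_r)^*=(T\cap N_r)^*+(Q\cap N_r)^*.$$
So there is $u_{r+1}\in(Q\cap N_r)^*$ with $u_{r+1}+e\le0$ on $T\cap N_r$. Adding zero rows at the top gives a matrix with $k$ rows that satisfies (4).

Finally, $h(x,x)\in\mathcal E(x)\cap Q$, so $u_1,\dots,u_{k-1}$ vanish on it in turn. □

A problem on $\mathbb R^n$ is *of finite type* if every $h(x,\cdot)$ is $C^\infty$ and has the following property: a function $s\mapsto\langle u,h(x,x+sw)\rangle$ is constant whenever all its derivatives vanish at $s=0$. Data that are real analytic in $y$ are of finite type.

**Lemma 3.2.** *Let $x$ solve a convex problem of finite type, let $U$ be as in Lemma 3.1, and put $Y_i:=\{y:h(x,y)\in N_i\}$. Then $Y_0\supseteq\dots\supseteq Y_{k-1}$ are affine subspaces through $x$. There are a constant $\kappa$ and an integer $d\ge1$ such that*
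$$\operatorname{dist}(y,Y_i)^d\le-\kappa\langle u_i,h(x,y)\rangle,\qquad\forall y\in Y_{i-1}\cap B(x),\quad1\le i<k.\tag{5}$$
*If $h(x,\cdot)$ is polynomial, $d$ can be any positive integer bounding its degree.*

**Proof.** Assume that $Y_{i-1}$ is affine, and let $\varphi$ be the restriction of $-\langle u_i,h(x,\cdot)\rangle$ to it. For points of $Y_{i-1}$, the differences in the definition of convexity lie in $Q\cap N_{i-1}$. Hence $\varphi$ is convex. By Lemma 3.1, $\varphi\ge0$ and $\varphi(x)=0$, so its zero set $Y_i$ is convex. By the finite type assumption, $Y_i$ contains the whole line through $x$ and any other of its points. Thus $Y_i$ is affine.

A finite convex function that is constant on a line is constant on every parallel line. It therefore suffices to prove (5) for $y=x+sw$, where $0\le s\le1$ and $w$ is a unit vector parallel to $Y_{i-1}$ and orthogonal to $Y_i$.

For such $w$, the function $s\mapsto\varphi(x+sw)$ is nondecreasing on $\mathbb R_+$ and is not constant. So it has a nonzero derivative of some order at $0$. By compactness, there is $d$ such that its Taylor polynomial $P_w$ of order $d$ is bounded away from the zero polynomial, uniformly in $w$. For polynomial data, any bound on the degree will do.

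The equivalence of norms on polynomials of degree at most $d$, applied to $\tau\mapsto P_w(s\tau)$, gives $\max_{[0,s]}|P_w|\ge cs^d$ with $c>0$. By monotonicity,
$$\varphi(x+sw)\ge cs^d-O(s^{d+1}),$$
uniformly in $w$. This proves (5) for small $s$, and monotonicity extends it to $s\le1$. Finally, take the largest $d$ over all $i$. □

We can now state the main result.

**Theorem 3.1.** *Let $C$ be moderate; for instance, let $C=\mathbb R^p_+$. The following statements, about problems with cones $C$ and $D$, are equivalent.*

1. *$D$ is moderate.*
2. *There is one modulus that is exact for all convex problems of finite type, on all spaces $\mathbb R^n$.*
3. *There is a closed convex cone $\Lambda\subseteq\mathbb R^{k\times k}\times\mathbb R$ with the following property. For every affine problem on every Banach space, $x\in S$ iff $x\in K^0$ and some $(U,t)\in\Lambda$ satisfies*
$$\langle u_i,h(x,y)\rangle=0\quad(i<k),\qquad\langle u_k+e,h(x,y)\rangle=0,\qquad\forall y\in X.\tag{6}$$
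4. *Every affine problem on a Euclidean space, with data polynomial in $(x,y)$, has a finite rule.*

**Proof.** *1 ⇒ 2.* The cone $Q$ is moderate by Proposition 3.1. Let $\rho_0$ satisfy (3). For $d\ge1$, put
$$\omega_d:=\rho_0^{1/d},\qquad\rho_d:=\rho_0\circ\underbrace{\omega_d\circ\dots\circ\omega_d}_{k-1}.$$
By Lemma 2.1, there is a modulus $\rho$, depending only on $Q$, such that each $\rho_d$ is bounded by a multiple of $\rho$. We show that $\rho$ is exact, by propagating errors along the reduction as in [22, 14].

Let $x$ solve a convex problem of finite type, and take $U$, $Y_i$ and $d$ from Lemmas 3.1 and 3.2. For $y\in B(x)$, let $q$ be the projection of $h(x,y)$ onto $Q$, and let $y_i\in B(x)$ be the projection of $y$ onto $Y_i$. Put $\delta_i:=\|h(x,y_i)-q\|$, so that $\delta_0=\operatorname{dist}(h(x,y),Q)$. All these quantities are bounded. Below, $\kappa$ denotes various constants independent of $y$.

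Let $1\le i\le k$. Since $h(x,y_{i-1})\in N_{i-1}$, we have $|\langle u_l,q\rangle|\le\kappa\delta_{i-1}$ for $l<i$. Applying (3) to a fixed multiple of $q$, we get $-\langle u_i,q\rangle\le\kappa\rho_0(\delta_{i-1})$. Hence
$$-\langle u_i,h(x,y_{i-1})\rangle\le\kappa\rho_0(\delta_{i-1}).\tag{7}$$

For $i<k$, (5) and (7) give $\|y_i-y_{i-1}\|\le\kappa\omega_d(\delta_{i-1})$. Since $h(x,\cdot)$ is Lipschitz on $B(x)$, it follows that
$$\delta_i\le\kappa\omega_d(\delta_{i-1}).$$
For $i=k$, (4) and (7) give $\langle e,h(x,y_{k-1})\rangle\le\kappa\rho_0(\delta_{k-1})$. Therefore
$$\langle e,h(x,y)\rangle\le\kappa\big(\delta_0+\delta_{k-1}+\rho_0(\delta_{k-1})\big)\le\kappa\rho_d(\delta_0).\tag{8}$$
This yields (2).

*1 ⇒ 3.* Take $\Lambda=\Lambda_k$ from Proposition 3.2. Suppose that $x\in K^0$ satisfies (6) and that $h(x,y)\in Q$. Then $\langle u_k,h(x,y)\rangle\ge0$, so $\langle e,h(x,y)\rangle\le0$. Hence $x\in S$.

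Conversely, let $x\in S$, and take $U$ from Lemma 3.1. The affine function $\langle u_1,h(x,\cdot)\rangle$ is nonpositive and vanishes at $x$, so it vanishes identically. The same argument applies in turn to $u_2,\dots,u_{k-1}$. Finally, $\langle u_k+e,h(x,\cdot)\rangle$ is nonpositive on $X$ and nonnegative at $x$, so it vanishes too.

*2 ⇒ 4 and 3 ⇒ 4.* Conditions (2) and (6) are closed.

*4 ⇒ 1.* Let $X:=\mathbb R^{m\times m}\times\mathbb R^m\times\mathbb R^m$. Write $x=(A,c,\xi)$, and let $\eta$ be the last block of $y$. Fix $c_0\in C\setminus\{0\}$, and define
$$f(x,y):=\langle c,\eta-\xi\rangle c_0,\qquad g(x,y):=A(\eta-\xi).$$
Then $S=\mathcal F\times\mathbb R^m$, where
$$\mathcal F:=\{(A,c):\ \langle c,z\rangle\ge0\text{ whenever }Az\in D\}.\tag{9}$$
By Proposition 2.1, $\mathcal F$ is an $F_\sigma$ set.

For $U\in\mathbb R^{r\times m}$, let $P_i$ be the orthogonal projector onto $N_i$. Then $U\in D^{[r]}$ iff $(P_{i-1},P_{i-1}u_i)\in\mathcal F$ for all $i$. Prescribing the dimensions of the $N_i$ divides $\mathbb R^{r\times m}$ into finitely many locally closed sets, on each of which the $P_i$ are continuous. Hence $D^{[r]}$ is $\sigma$-compact. □

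For polynomial data and polyhedral cones, the modulus is explicit and does not depend on the number of variables.

**Corollary 3.1.** *Let $C$ and $D$ be polyhedral, and let $d\ge1$. The modulus*
$$\rho(s)=\min\{s,1\}^{1/d^{\,k-1}}$$
*is exact for every convex $VQEP$ on $\mathbb R^n$ whose data are polynomials of degree at most $d$ in $y$. If $Q=\mathbb R^k_+$, $k\ge2$ and $d$ is even, the exponent cannot be increased.*

**Proof.** By Hoffman's error bound, (3) holds with $\rho_0(s)=\min\{s,1\}$. The first statement is then (8).

For the second, take $n=k-1$ and, with $z:=y-x$,
$$h(x,y):=\big(z_1,\ z_2-z_1^d,\ \dots,\ z_{k-1}-z_{k-2}^d,\ -z_{k-1}^d\big).$$
Here $h(x,y)\ge0$ forces $z=0$, so every $x$ is a solution. At $z_j=s^{d^{j-1}}$, we have $h=(s,0,\dots,0,-s^{d^{k-1}})$. Letting $s\downarrow0$ in (2) excludes any larger exponent. □

For $d=2$, this agrees with the error bound of Wang and Pang [24]. The exponents given in [2] for convex polynomial systems depend exponentially on $n$.

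Theorem 3.1 can also be read as an equivalence between exact duality and stability.

**Corollary 3.2.** *Let $v(A,c):=\min\{\langle c,z\rangle: Az\in D,\ \|z\|\le1\}$. Then $D$ is moderate iff $\mathbb R^{m\times m}\times\mathbb R^m$ is a countable union of closed sets, the restriction of $v$ to each of which is continuous.*

**Proof.** If such a covering exists, then $\mathcal F=\{v=0\}$ is $F_\sigma$. The proof of *4 ⇒ 1* shows that $D$ is moderate.

Conversely, the product of a moderate cone $D$ with the Lorentz cone is moderate. Apply Theorem 3.1 to $f=\langle c,\eta-\xi\rangle$ and $g=(A\eta,1,\eta)$. It shows that the triples $(A,c,\xi)$ with $\xi$ optimal form a countable union of compact sets. The projections of these sets cover the data space. On each projection $v$ has compact graph, and so is continuous. □

## 4 Cones with and without finite rules

Let $\Gamma\subset\mathbb R^n$ be compact and convex, with nonempty interior, and put $D_\Gamma:=\mathbb R_+(\{1\}\times\Gamma)$. For a unit vector $\nu$, let $\Gamma_\nu$ be the face on which $\langle\nu,\cdot\rangle$ is maximal. Let $\Sigma$ be the set of those $\nu$ for which $\Gamma_\nu$ is not a singleton. Recall that a set is *scattered* if each of its nonempty subsets has an isolated point.

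**Theorem 4.1.**

1. *If $D_\Gamma$ is moderate, then $\Sigma$ is a $G_\delta$ set.*
2. *If $\Sigma$ is a countable $G_\delta$ set and every $\Gamma_\nu$ is a polytope, then $D_\Gamma$ is moderate. In particular, this holds when $\Gamma$ is strictly convex.*
3. *If $n=2$, then $D_\Gamma$ is moderate iff the outer normals of the edges of $\Gamma$ form a scattered set.*

**Proof.** We identify a row $u$ with the affine function $b\mapsto\langle u,(1,b)\rangle$. Put $a_\nu(b):=\max_\Gamma\langle\nu,\cdot\rangle-\langle\nu,b\rangle$. This row depends continuously on $\nu$.

*1.* We have $\Gamma_\nu=\{\bar b\}$ iff each of the $2n$ matrices with first row $a_\nu$ and second row $b\mapsto\pm(b_j-\bar b_j)$ belongs to $D_\Gamma^{[2]}$. The pairs $(\nu,\bar b)$ with this property form a $\sigma$-compact set. Its projection is the complement of $\Sigma$ in the sphere.

*2.* A nonzero matrix $U$ belongs to $D_\Gamma^{[r]}$ iff one of the following holds.

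- Its first nonzero row is positive on $\Gamma$.
- That row equals $\lambda a_\nu$ for some $\lambda>0$ and some $\nu$, and $U(1,b)\ge_{\rm lex}0$ at every vertex $b$ of $\Gamma_\nu$.

The first case defines a $\sigma$-compact set. For the second, cover the sphere by countably many compact sets, each a singleton or disjoint from $\Sigma$. On each of them, the vertices of $\Gamma_\nu$ depend continuously on $\nu$. The triples $(U,\lambda,\nu)$ of the second case therefore form a $\sigma$-compact set, whose projection is also $\sigma$-compact.

*3.* In the plane, $\Sigma$ is countable and every $\Gamma_\nu$ is a point or a segment. A countable subset of the circle is $G_\delta$ iff it is scattered [11]. □

Every nonpolyhedral closed convex cone in $\mathbb R^3$ is linearly isomorphic to some $D_\Gamma$ with $n=2$. Statement *3* therefore settles that dimension.

If all faces of a planar $\Gamma$ are exposed, then both ends of each edge are corners, and every point of $\Sigma$ is isolated. So facially exposed cones in $\mathbb R^3$ are moderate.

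**Example 4.1.** Let
$$M:=\frac1{10}\begin{pmatrix}3&-4\\4&3\end{pmatrix},\qquad b:=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Gamma:=\Big\{\sum_{j\ge0}a_jM^jb:\ |a_j|\le1\Big\}.$$
This is the closure of the set reachable from the origin by the system $\xi_{j+1}=M\xi_j+a_jb$, $|a_j|\le1$.

Every unit vector orthogonal to some $M^jb$ belongs to $\Sigma$. Since $(3+4i)/5$ is not a root of unity, these vectors are dense in the circle. Hence $D_\Gamma$ is not moderate, and the set (9) is not $F_\sigma$.

Consequently, boundedness of the linear programs $\inf\{\langle c,z\rangle:Az\in D_\Gamma\}$ is not equivalent to the solvability of any closed system in $(A,c)$ and finitely many dual variables. In particular, these programs have no exact dual of Ramana's type.

A closed convex set is *amenable* if, for each face $F$, the distance to $F$ is bounded by a multiple of the distance to the set on each bounded part of $\operatorname{aff}F$. The cone over a compact amenable set is amenable [15]. Amenable cones are *nice*, that is, $D^*+F^\perp$ is closed for every face $F$ [14]. Neither property guarantees a finite rule.

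**Example 4.2.** Let $\nu_1,\nu_2,\dots$ be distinct points that are dense in the unit circle. Let $\Gamma_0\subset\mathbb R^2\times\mathbb R$ be the convex hull of the compact set
$$\{(a,0):\|a\|=1\}\cup\{(\nu_j,1/j):j\ge1\}.$$
Put
$$\varphi(a,\zeta):=\|a\|^2+\operatorname{dist}((a,\zeta),\Gamma_0),\qquad\Gamma:=\{\varphi\le1\}.$$

On a boundary segment of $\Gamma$, both summands of $\varphi$ are affine. Hence $a$ is constant, and so is the distance. As a function of $\zeta$, the distance is convex and vanishes at $0$, so this constant is $0$. Thus $\|a\|=1$ and the segment lies in $\Gamma_0$.

The proper faces of $\Gamma$ are therefore points and the segments $F_j:=\{\nu_j\}\times[0,1/j]$. It follows that $\Sigma=\{(\nu_j,0):j\ge1\}$, which is not $G_\delta$ by Baire's theorem. Hence $D_\Gamma\subset\mathbb R^4$ is not moderate.

On the other hand, for $M_j$ large enough, $\Gamma_0$ satisfies
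$$0\le\zeta\le1/j+M_j(1-\langle\nu_j,a\rangle).$$
Since $\varphi$ is Lipschitz on $\{\|a\|\le1\}$, on $\operatorname{aff}F_j$ we obtain
$$\operatorname{dist}(\cdot,F_j)\le\kappa_j\operatorname{dist}(\cdot,\Gamma_0)=\kappa_j(\varphi-1)\le\kappa_j'\operatorname{dist}(\cdot,\Gamma).$$
So $D_\Gamma$ is amenable, and therefore nice.

## 5 Convex data without finite rules

We now show that finite type and finite dimension are both needed in statement *2* of Theorem 3.1, even for the simplest cones.

**Theorem 5.1.**

1. *The solution sets of convex problems on $\mathbb R^n$ are exactly the $G_\delta$ sets. Each of them arises from $C^\infty$ data.*
2. *If $X$ is infinite-dimensional, every $G_\delta$ subset of $X$ is the solution set of a convex problem whose data have degree at most two in $y$.*

*In both constructions, one can take $p=m=1$ and $C=D=\mathbb R_+$, or $p=2$, $C=\mathbb R^2_+$ and no constraints.*

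**Proof.** On $\mathbb R^n$, the set $\{(x,y):h(x,y)\in\mathcal H\}$ is $\sigma$-compact. The set $S$ is obtained by removing its projection from the closed set $K^0$, so $S$ is $G_\delta$.

Now let $G=\bigcap_jG_j$, where the $G_j$ are open and decreasing.

*1.* Put $\chi(s):=\int_0^se^{-1/\tau}d\tau$ for $s>0$, and $\chi(s):=0$ otherwise. This function is convex and $C^\infty$, with $0\le\chi'\le1$. Choose $C^\infty$ functions $\varphi_j\ge0$ that are positive exactly on $G_j$. Define
$$f(x,y):=x_1-y_1,\qquad g(x,y):=-\sum_j\varepsilon_j\varphi_j(x)\chi(y_1-x_1-1/j),$$
where the $\varepsilon_j>0$ are so small that the series converges in $C^\infty$ on compact sets.

If $x\in G$, then $K(x)=\{y:y_1\le x_1\}$, and $x$ is a solution. If $x\notin G_j$, then points with $y_1=x_1+1/j$ are feasible, and $x$ is not a solution.

*2.* Take a biorthogonal system $(b_j,\ell_j)$ in $X\times X^*$ with $\|\ell_j\|=1$. Choose continuous $\varphi_j:X\to[0,1]$ that are positive exactly on $G_j$, and put
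$$f(x,y):=-\sum_j2^{-j}\ell_j(y-x),\qquad g(x,y):=-\sum_j2^{-j}\varphi_j(x)\ell_j(y-x)^2.$$
If $x\in G$, then $f(x,\cdot)$ vanishes on $K(x)$. If $x\notin G_j$, then $x+b_j\in K(x)$ and $f(x,x+b_j)<0$.

In both cases $g\le0$ and $g(x,x)=0$. Hence the unconstrained problem with the two criteria $(f,-g)$ has the same solutions. □

In particular, the irrational numbers form the solution set of a convex $C^\infty$ problem on $\mathbb R$. By Proposition 2.1, this problem has no finite rule. The same phenomenon occurs in ordinary vector optimization, where $f(x,y)$ is a difference of objective values.

**Example 5.1.** Enumerate the positive rationals as $q_1,q_2,\dots$, and consider the closed set
$$Z:=\{(a,b)\in\mathbb R^2:b\le0\}\cup\bigcup_j\big(\{q_j\}\times[0,1/j]\big).$$
Only finitely many of the segments exceed a given positive height. So each point outside $Z$ lies in a region $\{b>c+M(a-s)^2\}$, $M>0$, that misses $Z$. Countably many such regions, with parameters $(c_j,M_j,s_j)$, cover the complement of $Z$. Put
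$$\Phi(a,b):=a^2+\sum_j\varepsilon_j\chi\big(b-c_j-M_j(a-s_j)^2\big).$$
Choose the $\varepsilon_j>0$ so small that $\Phi\in C^\infty$ and $\sum_j\varepsilon_jM_j\le1$. Then the Hessian of $\Phi$ is positive semidefinite. Moreover $\Phi\ge a^2$, with equality exactly on $Z$.

Minimize the three convex criteria $(\Phi,-a,-b)$ on $\mathbb R^2$. For $a>0$, the points that dominate $(a,0)$ are exactly the points $(a,b)\in Z$ with $b>0$. Thus $(a,0)$ is a Pareto point iff $a$ is irrational, and the problem has no finite rule.

## 6 Gap functions in Banach spaces

As in [16], a gap function is a function $K^0\to[0,+\infty]$ whose zero set is $S$. The problems without finite rules in Section 5 have no lower semicontinuous gap function, since their solution sets are not closed. We now decide when a Borel gap function exists. Consider
$$\psi(x):=\inf_{\theta\in e+Q^*}\ \sup_{y\in B(x)}\langle\theta,h(x,y)\rangle,\qquad x\in K^0,$$
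which is a Lagrangian form of Benson's efficiency test [1].

We use the following theorem of Singer and Pełczyński [21, 18]: a nonreflexive Banach space contains a bounded basic sequence on which some continuous linear functional $\ell$ is identically $1$. Index this sequence as $(b_\tau)$, where $\tau$ runs over the finite sequences of natural numbers. Let $b_\tau^*$ be continuous extensions of its coordinate functionals, and let $[\tau]\subseteq\mathcal N$ be the set of sequences beginning with $\tau$. For a finite nonnegative Borel measure $\mu$ on $\mathcal N$, put
$$z(\mu):=\sum_\tau2^{-|\tau|}\mu([\tau])\,b_\tau.$$
The series converges absolutely, and $\ell(z(\mu))=2\mu(\mathcal N)$.

Coding Suslin sets by convex sets in nonreflexive spaces is not a new idea. Kaufman [8] obtained non-Borel sets of norm-attaining functionals in such spaces. We also recall related work of Holický and Laczkovich on projections of closed convex sets, for which we cannot give a precise reference. We prove the version that we need.

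**Lemma 6.1.** *If $z(\mu_n)$ converges in norm, then its limit is $z(\mu)$ for some measure $\mu$, and $\mu_n\to\mu$ weakly.*

**Proof.** The limit has an expansion $\sum a_\tau b_\tau$. Each coefficient of $z(\mu_n)$ converges to the corresponding $a_\tau\ge0$. Applying $\ell$, we see that the sums of the coefficients converge to $\sum a_\tau$. By Scheffé's lemma, the coefficients converge in $\ell^1$.

The relations $a_\tau=2\sum_ja_{\tau j}$ therefore hold in the limit. They define a measure $\mu$ with $\mu([\tau])=2^{|\tau|}a_\tau$.

Every open set $O\subseteq\mathcal N$ is a countable disjoint union of sets $[\tau]$. Hence $\liminf\mu_n(O)\ge\mu(O)$. The total masses also converge, so $\mu_n\to\mu$ weakly. □

**Proposition 6.1.** *Let $X$ be nonreflexive.*

1. *For every Suslin set $A\subseteq X$, there is a convex problem with $p=m=1$ and $S=X\setminus A$.*
2. *For every Suslin set $A\subseteq[0,1]$, there are three continuous convex criteria on $X$ and a continuous curve $s\mapsto x_s$, $s\in[0,1]$, such that $x_s$ is an unconstrained Pareto point iff $s\notin A$.*

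**Proof.** The case $A=\emptyset$ is trivial. Let $A=\pi(\mathcal N)$ with $\pi$ continuous.

*1.* By Lemma 6.1, the vectors $z(\mu)$ form a closed convex cone $Z$. Put $d_\tau(x):=\min\{1,\operatorname{dist}(x,\pi([\tau]))\}$, and choose $\varepsilon_\tau>0$ with $\sum\varepsilon_\tau\|b_\tau^*\|<\infty$. With $C=D=\mathbb R_+$, define
$$f(x,y):=-\ell(y-x),\qquad g(x,y):=-\operatorname{dist}(y-x,Z)-\sum_\tau\varepsilon_\tau d_\tau(x)\,|b_\tau^*(y-x)|.$$
This problem is convex, and $K^0=X$. A point $x$ fails to be a solution iff there is $\mu\ne0$ such that $d_\tau(x)=0$ whenever $\mu([\tau])>0$.

Given such a measure, take $\alpha$ in its support. Then $d_\tau(x)=0$ for every initial part $\tau$ of $\alpha$, and the continuity of $\pi$ gives $x=\pi(\alpha)$. Conversely, if $x=\pi(\alpha)$, the Dirac measure at $\alpha$ has the required property.

*2.* Write $X=\mathbb R^3\oplus X_0$, and construct $z(\cdot)$ in the nonreflexive space $X_0$. Let $W$ be the set of points
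$$\Big(\int s\,d\beta(s),\ \int s^2\,d\beta(s),\ \mu(\mathcal N),\ z(\mu)\Big),$$
where $\beta$ is a probability measure on $[0,1]$ that dominates the image measure $\pi_*\mu$. This set is convex. It is closed by Lemma 6.1 and the weak compactness of the probability measures on $[0,1]$.

For $y=(a,b,c,z)$, minimize the criteria
$$\max\{a^2,b\}+\operatorname{dist}(y,W),\qquad-a,\qquad-c.$$
At $x_s:=(s,s^2,0,0)\in W$, their values are $(s^2,-s,0)$. A point $y$ dominates $x_s$ iff $y\in W$, $a=s$, $b\le s^2$ and $c>0$.

In that case $\beta$ has mean $s$ and variance $0$. So $\pi_*\mu$ is a nonzero measure concentrated at $s$, and $s\in A$. Conversely, if $s=\pi(\alpha)$, the Dirac measures at $\alpha$ and at $s$ give a dominating point. □

**Theorem 6.1.** *For a Banach space $X$, the following are equivalent.*

1. *$X$ is reflexive.*
2. *$\psi$ is a gap function for every convex $VQEP$ on $X$.*
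3. *Every convex $VQEP$ on $X$ has a Borel gap function.*
4. *Every convex $VQEP$ on $X$ has a Borel rule.*

*The equivalence remains true if 3 and 4 are restricted to scalar problems with one constraint, or to unconstrained optimization problems with three criteria.*

**Proof.** *1 ⇒ 2.* The ball $B(x)$ is weakly compact. For $\theta\in e+Q^*$, the function $\langle\theta,h(x,\cdot)\rangle$ is concave and continuous, hence weakly upper semicontinuous. By the minimax theorem [6],
$$\psi(x)=\max\{\langle e,h(x,y)\rangle:\ y\in B(x),\ h(x,y)\in Q\}.$$
This is nonnegative on $K^0$, and by (1) it vanishes exactly on $S$.

*2 ⇒ 3.* For fixed $\theta$, the supremum in the definition of $\psi$ is lower semicontinuous in $x$. For fixed $x$, it is convex in $\theta$. It is also finite, since a continuous concave function has a continuous affine majorant. The infimum can therefore be taken over a fixed countable dense subset of the relative interior of $e+Q^*$. Thus $\psi$ is Borel.

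*3 ⇒ 4.* The set $S$ is Borel, so $S\times\{0\}$ is a Borel rule.

*4 ⇒ 1.* Let $X$ be nonreflexive, and choose a Suslin set $A\subset[0,1]$ that is not Borel. By Suslin's theorem, its complement is not a Suslin set. Apply statement *1* of Proposition 6.1 to a copy of $A$ on a segment of $X$, or statement *2* to $A$ itself. By Proposition 2.1, neither of the resulting problems has a Borel rule. □

**Remark 6.1.** In a reflexive space, a point $x\in K^0$ solves a convex problem iff there are $\theta_n\in e+Q^*$ with $\langle\theta_n,h(x,y)\rangle\le1/n$ for all $y\in B(x)$ and all $n$. This is a sequential condition in the spirit of [23]. Theorem 6.1 shows that, in a nonreflexive space, no modification of it works for all convex problems as long as it remains a Borel rule.

**Remark 6.2.** If $X$ is separable, then $X\setminus S$ is always a Suslin set, being the union of an open set and the projection of a Borel set. Hence, in a separable nonreflexive space, the solution sets of convex problems are exactly the complements of Suslin sets.

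Two questions are left open. We have described moderate cones geometrically only in dimension three. Also, Theorem 3.1 gives the existence of the cone $\Lambda$, but not its computational tractability, which in the semidefinite case is the main feature of Ramana's dual.

## References

[1] Benson, H.P. (1978) Existence of efficient solutions for vector maximization problems, *Journal of Optimization Theory and Applications*, Vol. 26, pp. 569–580;

[2] Borwein, J.M., Li, G. and Yao, L. (2014) Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM Journal on Optimization*, Vol. 24, pp. 498–527;

[3] Borwein, J.M. and Wolkowicz, H. (1981) Regularizing the abstract convex program, *Journal of Mathematical Analysis and Applications*, Vol. 83, pp. 495–530;

[4] Chua, C.B. and Tunçel, L. (2008) Invariance and efficiency of convex representations, *Mathematical Programming*, Vol. 111, pp. 113–140;

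[5] van den Dries, L. (1998) *Tame topology and o-minimal structures*, Cambridge University Press;

[6] Fan, K. (1953) Minimax theorems, *Proceedings of the National Academy of Sciences USA*, Vol. 39, pp. 42–47;

[7] Giannessi, F. (1984) Theorems of the alternative and optimality conditions, *Journal of Optimization Theory and Applications*, Vol. 42, pp. 331–365;

[8] Kaufman, R. (1991) Topics on analytic sets, *Fundamenta Mathematicae*, Vol. 139, pp. 215–229;

[9] Kechris, A.S. (1995) *Classical descriptive set theory*, Springer, New York;

[10] Klee, V. (1959) Some characterizations of convex polyhedra, *Acta Mathematica*, Vol. 102, pp. 79–107;

[11] Kuratowski, K. (1966) *Topology*, Vol. I, Academic Press, New York;

[12] Lindstrom, S.B., Lourenço, B.F. and Pong, T.K. (2023) Error bounds, facial residual functions and applications to the exponential cone, *Mathematical Programming*, Vol. 200, pp. 229–278;

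[13] Liu, M. and Pataki, G. (2018) Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, *Mathematical Programming*, Vol. 167, pp. 435–480;

[14] Lourenço, B.F. (2021) Amenable cones: error bounds without constraint qualifications, *Mathematical Programming*, Vol. 186, pp. 1–48;

[15] Lourenço, B.F., Roshchina, V. and Saunderson, J. (2022) Amenable cones are particularly nice, *SIAM Journal on Optimization*, Vol. 32, pp. 2347–2375;

[16] Mastroeni, G., Panicucci, B., Passacantando, M. and Yao, J.C. (2009) A separation approach to vector quasi-equilibrium problems: saddle point and gap function, *Taiwanese Journal of Mathematics*, Vol. 13, pp. 657–673;

[17] Pataki, G. (2013) Strong duality in conic linear programming: facial reduction and extended duals, in *Computational and Analytical Mathematics*, Springer, New York, pp. 613–634;

[18] Pełczyński, A. (1962) A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces", *Studia Mathematica*, Vol. 21, pp. 371–374;

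[19] Ramana, M.V. (1997) An exact duality theory for semidefinite programming and its complexity implications, *Mathematical Programming*, Vol. 77, pp. 129–162;

[20] Rockafellar, R.T. (1970) *Convex analysis*, Princeton University Press;

[21] Singer, I. (1962) Basic sequences and reflexivity of Banach spaces, *Studia Mathematica*, Vol. 21, pp. 351–369;

[22] Sturm, J.F. (2000) Error bounds for linear matrix inequalities, *SIAM Journal on Optimization*, Vol. 10, pp. 1228–1248;

[23] Thibault, L. (1997) Sequential convex subdifferential calculus and sequential Lagrange multipliers, *SIAM Journal on Control and Optimization*, Vol. 35, pp. 1434–1444;

[24] Wang, T. and Pang, J.S. (1994) Global error bounds for convex quadratic inequality systems, *Optimization*, Vol. 31, pp. 1–12;

[25] Warga, J. (1992) A necessary and sufficient condition for a constrained minimum, *SIAM Journal on Optimization*, Vol. 2, pp. 665–667;

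[26] *Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation* (2026), preprint, arXiv:2612.34844.
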